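# Single-source unsplittable flow: a tight lower bound for congestion in undirected graphs, and improved algorithms for demand and rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

*In the single-source unsplittable flow problem, each commodity must travel from a common source to its sink along one path. We consider balanced instances, in which no demand exceeds the smallest capacity. In 1998 Dinitz, Garg and Goemans obtained the ratios 2 for congestion, 4.43 for routable demand and 5 for the number of rounds.*

*We show that their ratio for congestion is best possible unless P=NP, even in undirected graphs with equal capacities and two demand values. For every integer $C\ge 2$ we also show that the ratio $2-1/C$ of Kolliopoulos and Stein for demands in $\{p,Cp\}$ is best possible in directed graphs.*

*The other two ratios can be improved, the second one asymptotically. We give a $(63/16+\varepsilon)$-approximation for routable demand that also allows arbitrary nonnegative profits. We route all commodities in $4\zeta+O(1)$ rounds, where $\zeta$ is the minimum fractional congestion. Both algorithms work on directed and undirected graphs.*

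## 1 Introduction

An instance of *single-source unsplittable flow* consists of a network $G$ with edge capacities $c_e$, a source $s$, and commodities $j=1,\dots,k$ with sinks $t_j$ and demands $\rho_j>0$. A commodity that is routed sends its whole demand along one $s$-$t_j$ path. The instance is *balanced* if $\max_j\rho_j\le\min_e c_e$. All instances in this paper are balanced.

Kleinberg [6] introduced three optimization versions.

**minimum congestion.** Route every commodity, minimizing the factor $\alpha\ge1$ by which the capacities must be multiplied.

**maximum routable demand.** Route commodities of the largest total demand within the capacities.

**minimum number of rounds.** Partition the commodities into as few sets as possible, each routable within the capacities.

Kolliopoulos and Stein [7] improved Kleinberg's constants by partitioning the commodities according to their demands. Dinitz, Garg and Goemans [3] then showed that a fractional flow can be made unsplittable while adding less than the largest demand to each edge. They deduced the ratios 2, 4.43 and 5, which are the best published ones that we know of.

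For congestion on balanced instances, the best published lower bound that we know of is $3/2$. It comes from machine scheduling [9] through a reduction to a directed network [6]. The larger bound of Skutella [10] uses unbalanced instances. Kumar and Swamy [8] reduce directed to undirected graphs for cost-preserving rounding, but that result concerns the problem with edge costs.

**Our results.**

**Minimum congestion.** For every $\varepsilon>0$, a $(2-\varepsilon)$-approximation is NP-hard on undirected graphs with equal capacities and two demand values. The approximation threshold is therefore exactly 2.

We prove a sharper additive statement. Let the demands be 1 and an integer $d\ge2$, and let every capacity be $\ell d+1$ for an integer $\ell\ge1$. On a feasible instance, the algorithm of [3] exceeds each capacity by at most $d-1$. Guaranteeing an excess of at most $d-2$ is NP-hard (Theorem 6.1).

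The difficulty in an undirected, balanced network is that any commodity can use any edge in either direction. We fill certain edges with large commodities whose routes are forced by a chain of tight cuts. These edges still let small commodities pass both ways, but admit no further large ones.

**Maximum routable demand.** We route at least $16/63-\varepsilon$, about 25.4%, of the fractional optimum. The bound of [3] is 22.6%. Our guarantee holds for arbitrary nonnegative profits, and becomes $1/3-\varepsilon$ when all capacities are equal.

**Minimum number of rounds.** We use at most $4\zeta+O(1)$ rounds, where $\zeta$ is the minimum fractional congestion. This lowers the asymptotic ratio from 5 to 4.

Both algorithms use the rounding theorem of [3] as a subroutine. Rounding with modified demands, and dividing a flow among copies of the network, are devices from [7] and [3]. Our addition is a continuum of overlapping demand ranges, each with its own concave weight function, together with a way of averaging over them.

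**Restricted sets of demands.** For demands in $\{p,Cp\}$, the ratio $2-1/C$ is stated in [7] and shown there to be optimal for $C=2$. We show that it is optimal on directed graphs for every integer $C\ge2$, unless P=NP.

**What remains open.** We do not determine the right constants for demand or rounds. There are fractionally feasible instances that need 3 rounds, and ones in which at most 38.5% of the demand is routable [3]. Our additive constant for rounds is large, so we do not improve the bound of 5 rounds for $\zeta\le1$.

## 2 Preliminaries

A *routing* of a set of commodities gives each of them a path. The *load* of an edge is the total demand routed through it, counting both directions if the edge is undirected. A routing whose loads respect the capacities is an *unsplittable flow*.

We allow parallel edges and commodities that share a sink. Both can be removed by subdividing edges and adding pendant vertices.

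In Sections 3–5 we scale so that $\rho_j\le1\le c_e$. We discard commodities whose sinks cannot be reached. Fractional flows are taken to be acyclic. An undirected graph is oriented along the fractional flow, so the algorithms need only handle directed graphs.

We will round flows that deliver *weights* $w_j>0$ in place of the demands. Say that a routing *follows* a vector $x\ge0$, with respect to $w$, if:

- it uses only edges with $x_e>0$;
- on each edge $e$ that it uses, the commodities through $e$, with one of them removed, have total weight at most $x_e$.

**Theorem 2.1** [3] *Let $x$ be a flow from $s$ that delivers $w_j$ to $t_j$ for every $j$. One can find in polynomial time a routing of all commodities that follows $x$. The total weight through each edge $e$ is less than $x_e+\max_j w_j$.*

**Lemma 2.1** *Let $x$ be as in Theorem 2.1, and let $\lambda_1,\dots,\lambda_r\ge0$ have sum 1. In time polynomial in the input and $r$, one can partition the commodities into $r$ groups and find a routing of group $i$ that follows $\lambda_i x$. Group $i$ is empty if $\lambda_i=0$.*

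**Proof.** Take $r$ copies of $G$ that share only $s$, and put the flow $\lambda_ix$ on copy $i$. Give commodity $j$ a new sink. Join each copy $i$ of $t_j$ to this sink by an edge carrying $\lambda_iw_j$. Apply Theorem 2.1 and group the commodities by the copy they use. ∎

## 3 Routing with a cap on the demands

For a *cap* $b\in(0,1]$ and a demand $d\in(0,1]$, define

$$p(b,d)=\max\left\{1-b,\ \frac{d}{d+b}\right\},\qquad w_b(d)=\frac{d}{p(b,d)}.$$

The first term gives the maximum when $b+d\le1$, and the second when $b+d\ge1$. It follows that $p$ is nonincreasing in $b$ and is 1-Lipschitz in each argument.

**Lemma 3.1** *Suppose that all demands are at most $b$ and that $x_e\le c_e$ for every edge. A routing that follows $x$ with respect to the weights $w_b(\rho_j)$ is an unsplittable flow.*

**Proof.** Fix an edge $e$ that is used. Remove one commodity through $e$ so that the others have total weight at most $c_e$. Let $v$ be their total demand. It suffices to show that $v\le c_e-b$. This is clear if $v=0$, so assume $v>0$.

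If $b=1$, every weight is $\rho_j+1$, and hence $v+1\le c_e$.

If $b<1$, then $w_b(d)=\min\{d+b,\ d/(1-b)\}$. This formula defines a concave function on $[0,\infty)$ that vanishes at zero, and so is subadditive. Therefore
$$\min\{v+b,\ v/(1-b)\}\le c_e.$$
Both alternatives give $v\le c_e-b$, since $c_e\ge1$. ∎

A flow that delivers $d$ units to a commodity supplies the fraction $p(b,d)$ of its weight. No single cap serves all demands well: a large cap gives tiny demands a small fraction, and a small cap excludes large demands. The next lemma gives a mixture of caps that serves all of them.

**Lemma 3.2** *There is a measure $\mu$ on $(0,1]$, of total mass $63/16$, such that for every $d\in(0,1]$,*
$$F(d):=\int_{[d,1]}p(b,d)\,d\mu(b)\ge1.$$

**Proof.** Let $\mu$ have density 2 on $(0,3/4]$ and density $3/2$ on $(3/4,1)$. Add an atom of mass $1/16$ at $1/2$ and an atom of mass 2 at 1. The total mass is $63/16$. We use the inequality $\ln y\ge 2(y-1)/(y+1)$ for $y\ge1$.

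*Case 1: $d\le1/2$.* The atom at 1, together with density 2 on all of $(0,1)$, would contribute
$$\frac{2d}{1+d}+(1-2d)+2d\ln(1+d)\ \ge\ 1+\frac{2d^3}{(1+d)(2+d)}\ \ge\ 1+\frac{d^3}{2}.$$
Lowering the density on $(3/4,1)$ loses at most
$$\frac18\,p(3/4,d)\ \le\ \frac1{32}+\frac3{32}\max\{0,\ d-1/4\}.$$
The atom at $1/2$ contributes at least $1/32$. Also $d^3/2\ge\frac3{32}(d-1/4)$ for $d\ge1/4$, because the derivative of $d^3/2$ is then at least $3/32$. Hence $F(d)\ge1$.

*Case 2: $d>1/2$.* Now $p(b,d)=d/(d+b)$ for all $b\ge d$, and this is at least $2/5$ for $b\le3/4$. Thus
$$\begin{aligned}
F(d)-1&\ge-\frac{1-d}{1+d}+\frac{3d}{2}\ln\frac{1+d}{2d}+\frac15\max\{0,\ 3/4-d\}\\
&\ge(1-d)\left(\frac{3d}{1+3d}-\frac1{1+d}\right)+\frac15\max\{0,\ 3/4-d\}.
\end{aligned}$$
The difference in large parentheses increases with $d$. It equals $-1/15$ at $d=1/2$ and is positive at $d=7/12$. For $d$ between these values, the first term is at least $-1/30$ and the second is at least $1/30$. For larger $d$ both terms are nonnegative. ∎

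## 4 Maximizing the routable demand

Give commodity $j$ a profit $\pi_j\ge0$. Routable demand is the case $\pi_j=\rho_j$.

Let $\mathrm{LP}$ be the maximum of $\sum_j\pi_jy_j$ over those $y\in[0,1]^k$ for which the demands $y_j\rho_j$ can be routed fractionally within the capacities. This is an upper bound on the optimum. Each commodity can be routed alone, so $\sum_j\pi_j\le k\cdot\mathrm{LP}$.

The profits need not be proportional to our weights. The following lemma handles this.

**Lemma 4.1** *Let $w_j>0$ and $z_j\in[0,1]$, and let $x$ be a flow that delivers $z_jw_j$ to $t_j$. For any integer $N\ge1$, one can find a routing of a subset of the commodities that follows $x$ and has profit at least*
$$\sum_j\pi_jz_j-\frac1N\sum_j\pi_j.$$
*The running time is polynomial in the input and $N$.*

**Proof.** Take $N$ copies of the network, the flow and the commodities, sharing only $s$. Number the $M=kN$ commodity copies so that their densities $\sigma_i=\pi_i/w_i$ are nonincreasing. Put $\sigma_{M+1}=0$.

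Add a directed path $s,r_M,r_{M-1},\dots,r_1$. Give commodity copy $i$ a new sink with two incoming edges. One comes from its old sink and carries $z_iw_i$. The other comes from $r_i$ and carries $(1-z_i)w_i$. The path edge entering $r_i$ carries $\sum_{l\le i}(1-z_l)w_l$.

Apply Theorem 2.1, and call a commodity copy *rejected* if it uses the new path. Let $R_i$ be the total weight of the rejected copies among $1,\dots,i$. These are exactly the copies that enter $r_i$, so
$$R_i\le\sum_{l\le i}(1-z_l)w_l+\max_{l\le i}w_l.$$
By summation by parts, the rejected profit is
$$\sum_{i=1}^M(\sigma_i-\sigma_{i+1})R_i\le N\sum_{j=1}^k(1-z_j)\pi_j+\sum_{i=1}^M(\sigma_i-\sigma_{i+1})\max_{l\le i}w_l.$$

Bound each maximum by the total weight of the original commodities that have a copy among $1,\dots,i$. The last sum then telescopes, separately for each original commodity, to at most $\sum_{j=1}^k\pi_j$.

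The accepted profit is therefore at least $N\sum_j\pi_jz_j-\sum_j\pi_j$. Return the routing in the most profitable copy of $G$. ∎

ALGORITHM BEST_CAP$(G,s,\rho,\pi,\varepsilon)$

Step 1. Find an optimal fractional solution $y$ and decompose its flow by commodity.

Step 2. Among the demand values, choose a cap $b$ that maximizes
$$P(b)=\sum_{j:\rho_j\le b}\pi_j\,y_j\,p(b,\rho_j).$$

Step 3. Discard the commodities with $\rho_j>b$, together with their flow. For the others set $w_j=w_b(\rho_j)$ and $z_j=y_j\,p(b,\rho_j)$.

Step 4. Output the routing of Lemma 4.1 with $N=\lceil k/\varepsilon\rceil$.

**Theorem 4.1** *On a balanced instance, directed or undirected,* BEST_CAP *finds an unsplittable flow of profit at least $(16/63-\varepsilon)\,\mathrm{LP}$. Its running time is polynomial in the input and $1/\varepsilon$.*

**Proof.** We have $z_jw_j=y_j\rho_j$, so Lemma 4.1 applies to the flow left after Step 3. The output respects the capacities by Lemma 3.1. Its profit is at least $P(b)-\varepsilon\,\mathrm{LP}$.

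Since $p$ is nonincreasing in $b$, the cap chosen in Step 2 maximizes $P$ over all of $(0,1]$. Lemma 3.2 gives $\int P\,d\mu\ge\mathrm{LP}$. Hence $P(b)\ge\frac{16}{63}\mathrm{LP}$. ∎

**Theorem 4.2** *On a balanced instance with equal capacities, an unsplittable flow of profit at least $(1/3-\varepsilon)\,\mathrm{LP}$ can be found in time polynomial in the input and $1/\varepsilon$.*

**Proof.** Scale the capacities to 1. Run BEST_CAP with accuracy $\varepsilon/2$, replacing $p(b,d)$ throughout by $\max\{d,1-b\}/(1+\varepsilon)$.

A commodity with $d\ge1-b$ now has weight greater than 1. Any other commodity has weight greater than $d/(1-b)$. So a set of total weight at most 1 has total demand at most $1-b$, and Lemma 3.1 remains valid.

In place of $\mu$, use a unit atom at 1 and the density $1/\max\{b,1-b\}^2$ on $(0,1)$. The total mass is 3. For $d\ge1/2$ the interval $[d,1]$ has mass $1/d$, so the integral of $\max\{d,1-b\}$ over it is 1. For $d<1/2$ the integral is
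$$\int_d^{1/2}\frac{db}{1-b}+\int_{1/2}^{1-d}\frac{1-b}{b^2}\,db+\frac d{1-d}=1.$$
The argument of Theorem 4.1 gives the fraction $\frac1{3(1+\varepsilon)}-\frac\varepsilon2\ge\frac13-\varepsilon$. ∎

## 5 Minimizing the number of rounds

Let $\zeta$ be the least number for which some fractional flow $x\le\zeta c$ meets all demands. Every solution has at least $\zeta$ rounds. We distribute the commodities among finitely many caps, and give each cap a number of rounds roughly proportional to its mass under $\mu$.

**Theorem 5.1** *There is an absolute constant $B$ such that every balanced instance, directed or undirected, can be routed in at most $4\zeta+B$ rounds in polynomial time.*

**Proof.** Put $L=512$, $b_i=i/L$ and $m_i=\mu((b_{i-1},b_i])$. *Class* $l$ consists of the commodities with demands in $(b_{l-1},b_l]$. Decompose $x=\sum_lx^l$ by class. Define
$$q_{li}=\max\{0,\ p(b_i,b_l)-1/L\}\quad\text{for } i\ge l,\qquad q_{li}=0\quad\text{for } i<l.$$

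For $i\ge l$, the Lipschitz property of $p$ gives two inequalities:

- $q_{li}\le p(b_i,d)$ for every demand $d$ in class $l$;
- $q_{li}\ge p(b,b_l)-2/L$ for every $b\in(b_{i-1},b_i]$.

The total mass of $\mu$ is less than 4. So the second inequality and Lemma 3.2 yield
$$Z_l:=\sum_im_iq_{li}\ge1-\frac8L=\frac{63}{64}.$$

*Choosing the caps.* Apply Lemma 2.1 to class $l$, with the demands as weights and with $\lambda_i=m_iq_{li}/Z_l$. Give group $i$ the cap $b_i$. Every commodity receives a cap with $q_{li}>0$, and this cap is at least its demand. The commodities of class $l$ with cap $b_i$ put a load of at most $\frac{64}{63}m_iq_{li}x^l_e+1$ on edge $e$.

Now send along the path of each such commodity its weight $w_{b_i}(\rho_j)$, which is at most $\rho_j/q_{li}$. Summing over the classes gives a flow $f^i$ that delivers the weights of all commodities with cap $b_i$. It satisfies
$$f^i_e\le\tfrac{64}{63}m_ix_e+A\le\left(\tfrac{64}{63}m_i\zeta+A\right)c_e,$$
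where $A=\max_i\sum_{l:q_{li}>0}1/q_{li}$ is an absolute constant.

*Choosing the rounds.* Apply Lemma 2.1 to $f^i$ with $\lceil\frac{64}{63}m_i\zeta+A\rceil$ equal shares. Each share respects the capacities, so by Lemma 3.1 each group forms one round. The total number of rounds is at most
$$\tfrac{64}{63}\cdot\tfrac{63}{16}\,\zeta+L(A+1)=4\zeta+L(A+1).$$
The running time is polynomial because $\zeta\le k$. ∎

## 6 A hardness result for undirected graphs

We reduce from the following coloring problem. The passage from chromatic number to monochromatic cliques follows Chekuri and Khanna [2], who used it for vector scheduling.

**Lemma 6.1** *Fix $m\ge2$. Given a graph $\Gamma$ and an integer $K\le|V(\Gamma)|$, it is NP-hard to distinguish between the following cases.*

*Yes: $\Gamma$ has a proper coloring with $K$ colors.*

*No: every assignment of $K$ colors to the vertices leaves a monochromatic $m$-clique.*

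**Proof.** Zuckerman [11], derandomizing a result of Feige and Kilian [5], proved the following for every $\eta>0$. It is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\eta$ from those of chromatic number at least $n^{1-\eta}$. Take $\eta=1/(3m)$ and $K=\lfloor n^\eta\rfloor$.

By the Erdős–Szekeres bound [4], an $N$-vertex graph without an $m$-clique has an independent set of size $\Omega(N^{1/m})$. Removing such sets repeatedly colors it with $O(N^{1-1/m})$ colors.

An assignment without a monochromatic $m$-clique would therefore give a proper coloring of $\Gamma$ with $O(Kn^{1-1/m})=O(n^{1-2\eta})$ colors. For large $n$ this is less than $n^{1-\eta}$. ∎

**Theorem 6.1** *Fix integers $d\ge2$ and $\ell\ge1$, and let $C=\ell d+1$. Consider undirected instances with all capacities equal to $C$ and all demands in $\{1,d\}$. It is NP-hard to distinguish those that have an unsplittable flow of all commodities from those in which every routing puts a load of at least $C+d-1$ on some edge.*

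**Proof.** We view each commodity as traveling from its sink to $s$, and say that it is *placed* at its sink. Commodities of demand $d$ are *large* and those of demand 1 are *small*.

Let $(\Gamma,K)$ be an instance of Lemma 6.1 with $m=C^2$ and vertex set $\{1,\dots,n\}$. Since $C\ge3$, we have $m\ge2C$. In what follows, "clique" means $m$-clique.

*The network.* Each vertex $v$ of $\Gamma$ has a *block*. It consists of vertices $a_v$ and $z_v$, joined by $K$ internally disjoint paths $P(v,1),\dots,P(v,K)$. We call the edges of these paths *path edges*. Join $z_v$ to $s$ by one edge. Place one large commodity at $a_v$ and $\ell-1$ large commodities at $z_v$.

For each clique $Q$ containing $v$, the path $P(v,\kappa)$ has three consecutive internal vertices dedicated to $Q$: a *drain*, a *post* and a second drain.

- At each post, place $2C-1$ small commodities.
- At each drain, place $\ell C$ large commodities. Join the drain to $s$ by $C$ parallel edges.

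Finally, each clique $Q=\{v_1<\dots<v_m\}$ and color $\kappa$ has a *rail*. Let $u_i$ be the post for $Q$ on $P(v_i,\kappa)$. The rail consists of $2C$ edge-disjoint copies of the path $u_1,u_2,\dots,u_m,s$, which we call its *tracks*. Place $2\ell C$ large commodities at $u_1$.

The construction takes polynomial time because $m$ is constant.

*Yes instances.* Let $\chi$ be a proper coloring. Route the large commodity at $a_v$ along $P(v,\chi(v))$, and then to $s$ together with those placed at $z_v$. Route the other large commodities $\ell$ to a drain edge and $\ell$ to a track. Every drain edge and every track has one unit of capacity left.

Consider the posts of one rail. Since $\chi$ is proper, at most one of them lies on a chosen path $P(v,\chi(v))$. If there is such a post, send its $2C-1$ small commodities to distinct other posts of the rail, each along a different track.

Every other post now holds at most $2C$ small commodities, and its two path edges are unused. It sends at most $C$ of them to each adjacent drain. A drain sends at most one along each of its edges to $s$. All capacities are respected.

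*No instances.* Suppose that some routing has all loads at most $C+d-2=(\ell+1)d-1$. Then every edge carries at most $\ell$ large commodities. An edge that carries a large commodity carries at most $C-2$ small ones.

Let $X_v$ be the union of blocks $1,\dots,v$. The edges leaving $X_v$ are the edges from its vertices $z_u$ to $s$, the edges from its drains to $s$, and exactly $2C$ edges of each rail that starts in $X_v$. Here we use that rails visit the blocks in increasing order.

The number of large commodities placed in $X_v$ is exactly $\ell$ times the number of these edges. All of these commodities must leave $X_v$. So each such edge carries exactly $\ell$ large commodities, all moving outward. Every edge other than a path edge leaves some $X_v$, so this determines the flow of large commodities on all those edges.

At a post or a drain, this flow accounts exactly for the large commodities placed there. By conservation, the net number of large commodities moving toward $z_v$ is therefore the same on every edge of $P(v,\kappa)$. These $K$ numbers sum to 1, since one large commodity is placed at $a_v$. Choose a color $\chi(v)$ for which the number is positive. Then every edge of $P(v,\chi(v))$ carries a large commodity.

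The assignment $\chi$ has a monochromatic clique $Q$, say of color $\kappa$. Let $U$ be the set of the $m$ posts on the rail of $Q$ and $\kappa$. The edges leaving $U$ are $2m$ path edges and $2C$ rail edges, and each of them carries a large commodity. All the small commodities placed in $U$ must leave it, so
$$m(2C-1)\le(2m+2C)(C-2).$$
This says that $3m\le2C(C-2)$, which contradicts $m=C^2$. ∎

On a feasible instance of this kind, Theorem 2.1 gives integer loads smaller than $C+d$. So the bound $C+d-1$ is attained in polynomial time, and Theorem 6.1 is exact. Taking $\ell=1$ gives the gap $2d/(d+1)$, which tends to 2.

**Corollary 6.1** *Unless P=NP, minimum congestion on balanced undirected instances has no polynomial-time $(2-\varepsilon)$-approximation for any $\varepsilon>0$. This holds even with equal capacities and two demand values.*

## 7 Restricted sets of demands

In the preceding construction every capacity exceeds the larger demand. On directed graphs the two can be equal, and we then match the bound of [7].

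**Theorem 7.1** *Fix an integer $C\ge2$. On directed acyclic graphs with demands in $\{1,C\}$ and all capacities equal to $C$, it is NP-hard to approximate minimum congestion within any factor smaller than $2-1/C$.*

**Proof.** Use Lemma 6.1 with $m=C+1$. We again describe the commodities as traveling to $s$, and reverse all edges at the end.

For each vertex $v$ of $\Gamma$, place a commodity of demand $C$ at a new vertex $a_v$. Add $K$ internally disjoint directed paths $P(v,\kappa)$ from $a_v$ to $s$. On $P(v,\kappa)$ reserve one *test edge* for each $m$-clique containing $v$. The test edges are vertex-disjoint and avoid $a_v$ and $s$.

From the head of each test edge, add edges to $C$ new drains. Each drain holds $C-1$ unit commodities and has a single edge to $s$. For each clique $Q$ and color $\kappa$, add a *hub* holding $C^2$ unit commodities. Add an edge from the hub to the tail of each of the $m$ corresponding test edges.

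In a Yes instance, route the commodity at $a_v$ according to a proper coloring. Each hub has at least $C$ unused test edges. It sends $C$ units through each of $C$ such edges, and each drain takes at most one of these units. All loads are at most $C$.

In a No instance, suppose that all loads are at most $2C-2$. A commodity of demand $C$ cannot pass through a drain, whose outgoing edge already carries $C-1$ units. So the commodity at $a_v$ follows an entire path $P(v,\chi(v))$.

Some clique is monochromatic under $\chi$. Every test edge of the corresponding hub carries a commodity of demand $C$, and so admits at most $C-2$ unit commodities. But $(C+1)(C-2)<C^2$, a contradiction. Hence some load is at least $2C-1$. ∎
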